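# Simple Games of Dimension Two with No Small Weighted Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple game specifies which coalitions of $n$ players win. Its dimension is the least number of weighted games whose intersection is the game. Taylor and Zwicker, and later Olsen, bounded the dimension by decomposing the family of maximal losing coalitions into parts, each of which is the family of maximal losing coalitions of a weighted game. Olsen showed that $O(2^n/n)$ parts always suffice and asked for smarter decompositions. We show that even the best decomposition can miss the dimension by almost this entire factor. For every large $n$ we construct a game of dimension $2$ for which every decomposition has $2^{n-O(\log n\log\log n)}$ parts. We also construct a game of dimension less than $\log_2\log_2 n$ for which every decomposition has at least $2^n/n^{2+o(1)}$ parts. Both games are defined by integer weights of size $O(n)$.

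## 1 Introduction

Suppose that a group of agents decides by a yes/no vote, and that extra support never harms a proposal. Such a rule is a *simple game*. It is *weighted* if it can be evaluated by adding the supporters' weights and comparing the sum with a quota. Every simple game is an intersection of weighted games, and the least number needed is its *dimension*.

One way to find such an intersection is to split the maximal losing coalitions into subfamilies that each define a weighted game. Taylor and Zwicker [9] use one coalition per subfamily. Olsen [7] uses Hamming balls of radius $1$ and pairs of nearby coalitions, and needs only $O(2^n/n)$ subfamilies. He stresses that a decomposition can exploit the structure of the game at hand, and he ends by posing the search for smarter decompositions as an open problem.

We prove lower bounds that apply to every decomposition, however it is chosen. Let $\pi(\Gamma)$ be the least number of parts in a decomposition of the game $\Gamma$. For every sufficiently large $n$ we construct $n$-player games $\Gamma_1$ and $\Gamma_2$ with

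$$\dim\Gamma_1=2,\qquad \pi(\Gamma_1)\ge 2^{\,n-O(\log n\log\log n)},$$

$$\dim\Gamma_2<\log\log n,\qquad \pi(\Gamma_2)\ge 2^n/n^{2+o(1)}.$$

Logarithms are binary unless indicated. So on a game described by two inequalities, no decomposition improves Olsen's general bound by more than a quasi-polynomial factor. On the second game, none improves it by more than a factor $n^{1+o(1)}$. The results are asymptotic, and we have not optimized the constants.

## 2 Related Work

Let $d_n$ be the maximum dimension of an $n$-player game. Zuev and Trishin [10], and later Olsen, Kurz and Molinero [8], proved that $d_n\ge\frac1n\binom{n}{\lfloor n/2\rfloor}$. Their games need many parts because they have large dimension, so they reveal no loss in the decomposition method.

In one classical case there is no loss. Chvátal and Hammer [2] showed that the least number of inequalities describing the stable sets of a graph, among $0$-$1$ vectors, equals the least number of threshold subgraphs covering its edges. After taking complements, this says that $\pi(\Gamma)=\dim\Gamma$ if every maximal losing coalition omits exactly two players. Parts larger than Olsen's pairs are also available: every 1-Sperner family defines a weighted game, see Boros, Gurvich and Milanič [1].

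Kober and Weltge [5] and Ley, Merkert and Strautz [6] study the dimension by covering losing coalitions with *separable* sets. A set is separable if some weighted game rejects all of it and accepts every winning coalition. That weighted game may have maximal losing coalitions which are not maximal in the original game. A decomposition forbids this, and our results measure the cost of the restriction. We know of no earlier asymptotic separation between the two quantities.

We use three standard ideas: trades between coalitions [9], families with a prescribed sum of labels as in Graham and Sloane [4], and the random partition argument of Erdős and Kleitman [3].

### 2.1 Outline of the Paper

Section 3 contains the definitions. Section 4 constructs the first game and illustrates why it resists decomposition, and Section 5 gives the proof. Section 6 treats the second game, and Section 7 concludes.

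## 3 Preliminaries

### 3.1 Simple Games

A simple game $\Gamma$ on a set $N$ of $n$ players is given by a family of *winning* coalitions that is closed under supersets, contains $N$ and does not contain $\emptyset$. The other coalitions are *losing*, and $L^M$ is the family of maximal losing coalitions. The weighted game $[q;w_1,\dots,w_n]$ has nonnegative weights, and a coalition $z$ wins in it when $w(z)=\sum_{i\in z}w_i\ge q$. A coalition wins in an intersection of games when it wins in all of them.

### 3.2 Decompositions

For a nonempty family $F\subseteq L^M$, let $\Gamma(N,F)$ be the game whose losing coalitions are the subsets of members of $F$.

**Definition 1.** The family $F$ is a *weighted part* of $\Gamma$ if $\Gamma(N,F)$ is weighted. The *decomposition number* $\pi(\Gamma)$ is the least number of weighted parts whose union is $L^M$. The parts may overlap.

Lemma 1 of [7] shows that $\dim\Gamma\le\pi(\Gamma)$. The proof of Theorem 1 of [7] shows that $\pi(\Gamma)$ is at most the size of any binary covering code of length $n$ and radius $1$. Hamming codes, extended by unrestricted coordinates, therefore give

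$$\dim\Gamma\le\pi(\Gamma)\le \frac{2^{n+1}}{n+1}.\tag{1}$$

A pair of coalitions $(p,p')$ is a *trade* of $(z,z')$ if every player occurs equally often in the two pairs.

**Lemma 1.** Let $F$ be a weighted part of $\Gamma$, and let $D$ be the family of losing coalitions of $\Gamma(N,F)$.

(a) Every member of $D$ is contained in a member of $D\cap L^M$. In particular, it loses in $\Gamma$.

(b) If $z,z'\in D$ and $(p,p')$ is a trade of $(z,z')$, then $p\in D$ or $p'\in D$.

*Proof.* Part (a) holds by definition. For (b), the two pairs have the same total weight in a representation of $\Gamma(N,F)$, and this total is less than twice the quota. ∎

**Example 1.** Let $N=\{1,2,3,4\}$ and $L^M=\{13,14,23,24\}$, as in [7]. The winning pair $(12,34)$ is a trade of $(13,24)$, so $L^M$ is not a weighted part. The families $\{13,14\}$ and $\{23,24\}$ define the games $[2;0,2,1,1]$ and $[2;2,0,1,1]$. Hence $\pi(\Gamma)=2$.

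## 4 The First Lower Bound

We will find a large family of maximal losing coalitions that meets every weighted part in few members.

**Definition 2.** Let $C_1,\dots,C_G$ be disjoint sets of players, called *classes*. Give their members positive integer weights $w_i$, distinct within each class. A family $H\subseteq L^M$ is a *test family* if:

- its members are subsets of $C_1\cup\dots\cup C_G$ and all have the same weight;
- replacing a player of any $y\in H$ by a heavier nonmember from the same class gives a winning coalition.

Given a test family, we fix a weighted part $F$, define $D$ as in Lemma 1, and put $P=F\cap H$. An upper bound $B$ on $|P|$ that holds for all $F$ gives $\pi(\Gamma)\ge|H|/B$.

A *swap at* $x\in P$ is a pair $(i,j)$ of players from one class such that $i\in x$, $j\notin x$, $w_i>w_j$, and some $y\in P$ contains $j$ but not $i$. Performing the swap replaces $i$ by $j$. Its *drop* is $w_i-w_j$. Swaps are *disjoint* if no two of them share a player.

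Observe that if $x,y\in P$, and $i\in x\setminus y$ and $j\in y\setminus x$ lie in one class, then $(i,j)$ is a swap at $x$ or $(j,i)$ is a swap at $y$.

**Lemma 2.** Performing any set of disjoint swaps at $x\in P$ gives a member of $D$.

*Proof.* We perform the swaps one at a time. Suppose that the current coalition $z$ is in $D$ and that the next swap is $(i,j)$. Choose $y\in P$ containing $j$ but not $i$. Exchanging $i$ and $j$ between $z$ and $y$ is a trade, and it makes $y$ winning. By Lemma 1, the other resulting coalition is in $D$. ∎

Swaps make room for more players, and Lemma 1(a) forces the part to fill this room. We design the game so that the filled coalitions violate Lemma 1(b).

### 4.1 Step 1: The Players

Put $J=\lceil\log_{10}n\rceil+2$ and $s=n-2J$. There is one class, $C=\{1,\dots,s\}$, with weights $w_i=10^{J+1}+i$.

The remaining players are the *helpers* $a_g,b_g$ for $1\le g\le J$. For $e\in\{0,1\}$ they have the weights

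$$\lambda_e(a_g)=\lambda_e(b_g)=\begin{cases}10^g&\text{if } g\equiv e\pmod 2,\\ 2\cdot10^g&\text{otherwise.}\end{cases}$$

The *cost* of a set $S$ of helpers is $c(S)=\min(\lambda_0(S),\lambda_1(S))$.

### 4.2 Step 2: The Game

Let $t$ be a most frequent weight among the subsets of $C$ of size $\lfloor s/2\rfloor$. Define

$$\Gamma_1=[t+1;w,\lambda_0]\cap[t+1;w,\lambda_1].$$

For $z\subseteq C$ and a set $S$ of helpers, $z\cup S$ loses exactly when $c(S)\le t-w(z)$. We call $t-w(z)$ the *room* of $z$.

### 4.3 Step 3: The Test Family

Let $H$ consist of the subsets of $C$ with size $\lfloor s/2\rfloor$ and weight $t$. They have room $0$, so $H$ is a test family. Subsets of this size have at most $s^2$ different weights, and hence

$$|H|\ge \frac1{s^2}\binom{s}{\lfloor s/2\rfloor}=2^{\,n-O(\log n)}.\tag{2}$$

**Example 2.** Suppose that some $x\in P$ has $240$ disjoint swaps of drop $1$. After $20$ of them, the only way to fill the room is to add $\{a_1,b_1\}$, which costs $20$. After all $240$, the only way is to add $\{a_1,b_1,a_2,b_2\}$, which costs $240$. Both filled coalitions belong to $D$.

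Now trade so that each side has $130$ swaps performed, both of $a_1,b_1$, and one of $a_2,b_2$. On each side the helpers cost $140$ and the room is $130$. Both sides win, which is impossible.

## 5 Technical Details for the First Lower Bound

We first extend Example 2 to every scale.

**Lemma 3.** In $\Gamma_1$, let $2\le g\le J$ and $\rho=10^{g-2}$. Disjoint swaps at $x\in P$ whose drops are at most $\rho$ have total drop less than $300\rho$.

*Proof.* Let $A_h=\{a_1,b_1,\dots,a_h,b_h\}$. Let $\alpha_h$ be its weight under $\lambda_{h\bmod 2}$, and let $\beta_h$ be its weight under the other weighting. With $\alpha_0=\beta_0=0$ we have

$$\alpha_h=2\cdot10^h+\beta_{h-1},\qquad \beta_h=4\cdot10^h+\alpha_{h-1}.$$

By induction, for $h\ge1$,

$$10^h\le\beta_h-\alpha_h\le2\cdot10^h,\qquad \beta_h<5\cdot10^h,\qquad \alpha_h<2.5\cdot10^h.$$

Thus $c(A_h)=\alpha_h$. Writing $\bar\alpha=(\alpha_{g-1}+\alpha_g)/2$, we also obtain

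$$c(A_{g-1}\cup\{a_g\})=10^g+\beta_{g-1}=\bar\alpha+\frac{\beta_{g-1}-\alpha_{g-1}}2\ge\bar\alpha+5\rho.\tag{3}$$

The same holds with $b_g$ in place of $a_g$.

Suppose that $z\in D$ is a subset of $C$ with room in $[\alpha_h,10^{h+1})$, where $1\le h\le J$. No further player of $C$ fits in this room, and neither does a helper of index greater than $h$. The set $A_h$ does fit. So $z\cup A_h$ is the only maximal losing superset of $z$, and Lemma 1(a) gives $z\cup A_h\in D$.

Now assume that the total drop is at least $300\rho$, which exceeds $\alpha_g$. Order the swaps. Let $z_r$ be the result of performing the first $r$ of them, and let $\ell_r$ be its room. Each $z_r$ belongs to $D$ by Lemma 2.

Choose the least $r$ with $\ell_r\ge\alpha_{g-1}$ and the least $r'$ with $\ell_{r'}\ge\alpha_g$. Then

$$\ell_r<\alpha_{g-1}+\rho<10^g,\qquad \ell_{r'}<\alpha_g+\rho<10^{g+1}.$$

Consequently $z_r\cup A_{g-1}$ and $z_{r'}\cup A_g$ belong to $D$.

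Let $j$ be the least index with $\ell_j\ge(\ell_r+\ell_{r'})/2$. Obtain $z'$ from $x$ by performing the swaps numbered $1,\dots,r$ and $j+1,\dots,r'$. Its room is $\ell_r+\ell_{r'}-\ell_j$. Both $z_j$ and $z'$ have room less than $\bar\alpha+2\rho$. By (3), the coalitions

$$z_j\cup A_{g-1}\cup\{a_g\}\qquad\text{and}\qquad z'\cup A_{g-1}\cup\{b_g\}$$

both win. They form a trade of $(z_r\cup A_{g-1},\,z_{r'}\cup A_g)$, contradicting Lemma 1. ∎

The next lemma turns a bound on disjoint swaps into a system of few coordinates. It holds for any test family and will also be used in Section 6.

**Lemma 4.** Suppose that there are $G$ classes and that each member of $P$ has at most $k$ disjoint swaps, where $k\ge1$. Let $P_0\subseteq P$ be a nonempty family whose members agree in their number of players from each class. Put $m=4k$. Then there are a family $P'\subseteq P_0$ with

$$|P'|\ge(2k+1)^{-G}e^{-4k}|P_0|$$

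and an injection $\xi:P'\to\mathbb Z^m$ with the following properties.

(a) The sum $\sum_r\xi_r(x)$ is the same for all $x\in P'$.

(b) Whenever $x,y\in P'$ and $\xi_r(x)>\xi_r(y)$, there is a swap at $x$ with drop $\xi_r(x)-\xi_r(y)$. Swaps obtained from different indices $r$ are disjoint, even if they come from different coalitions $y$.

*Proof.* Fix $x_0\in P_0$. For $y\in P_0$, match $x_0\setminus y$ with $y\setminus x_0$ within classes. Each matched pair gives a swap at $x_0$ or at $y$, so $|x_0\setminus y|\le2k$. The vector of numbers

$$m_h=|(x_0\setminus y)\cap C_h|\qquad(1\le h\le G)$$

therefore has at most $(2k+1)^G$ values. Keep only the coalitions $y$ with a most frequent value.

For each $h$ with $m_h>0$, distribute the players of $C_h\cap x_0$ independently and uniformly among $m_h$ boxes. Distribute those of $C_h\setminus x_0$ in the same way among $m_h$ further boxes. For each remaining $y$, the symmetric difference $x_0\triangle y$ has exactly one player in every box with probability

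$$\prod_{h:\,m_h>0}\left(\frac{m_h!}{m_h^{m_h}}\right)^2\ge e^{-2\sum_h m_h}\ge e^{-4k}.$$

Fix a distribution for which at least this proportion succeeds, and let $P'$ consist of the successful coalitions.

There are at most $4k$ boxes $I_r$. Put $\xi_r(y)=w(y\cap I_r)$, and add zero coordinates if necessary. The members of $P'$ agree outside the boxes and have equal total weight, which proves (a).

For a given box, either every member of $P'$ contains exactly one of its players or every member omits exactly one. Two different intersections with the box thus differ by exchanging two players of one class. These players have different weights, so $\xi$ is injective. The exchange gives the swap required in (b), and different boxes are disjoint. ∎

We can now state the first bound.

**Theorem 1.** For every sufficiently large $n$, the $n$-player game $\Gamma_1$ has dimension $2$, is the intersection of two weighted games with integer weights $O(n)$, and satisfies

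$$\pi(\Gamma_1)\ge2^{\,n-O(\log n\log\log n)}.$$

*Proof.* The weights are $O(n)$ because $10^{J+1}<10^4n$. Consider a weighted part for which $P$ is nonempty.

Every drop is an integer less than $n$, so it lies in $(10^{g-3},10^{g-2}]$ for some $2\le g\le J$. By Lemma 3, a set of disjoint swaps at one coalition has fewer than $3000$ drops in each of these intervals. We may therefore apply Lemma 4 with $G=1$, $k=3000J$ and $P_0=P$. We identify $P'$ with its image in $\mathbb Z^m$.

Let $x,y\in P'$ be distinct, and put $\delta=\|x-y\|_\infty$. Then $1\le\delta<n$, so we can choose $2\le g\le J$ with $\delta\le10^{g-2}<10\delta$. The positive coordinates of $x-y$ are drops of disjoint swaps at $x$. By Lemma 3 their sum is less than $3000\delta$. Lemma 4(a) now gives

$$\|x-y\|_1\le6000\,\|x-y\|_\infty.\tag{4}$$

Suppose that $Q\subseteq P'$ has $\ell_\infty$-diameter less than $\rho$, and fix $x\in Q$. Label each $y\in Q$ by the vector $4(y-x)/\rho$ with its entries rounded towards zero. By (4), each label is an integer vector of $\ell_1$-norm at most $24000$. There are at most $(2m+1)^{24000}$ such vectors. Points with the same label are at $\ell_\infty$-distance less than $\rho/2$.

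Starting with $Q=P'$ and $\rho=n$, repeat this subdivision $\lceil\log n\rceil$ times. The final pieces have diameter less than $1$, so they are single points. Hence

$$|P|\le(2k+1)\,e^{4k}\,(2m+1)^{24000\lceil\log n\rceil}=2^{O(\log n\log\log n)}.$$

Together with (2), this proves the bound on $\pi(\Gamma_1)$. A weighted game has decomposition number $1$, so the dimension of $\Gamma_1$ is exactly $2$. ∎

## 6 The Second Lower Bound

A slowly growing dimension lets us work with $O(\log\log n)$ scales in place of $O(\log n)$. Each scale has its own class, whose players fill the room made by swaps in heavier classes. These classes are large, so their players must also occur in the test family.

**Theorem 2.** For every sufficiently large $n$, there is an $n$-player game $\Gamma_2$ that is the intersection of fewer than $\log\log n$ weighted games with integer weights $O(n)$ and satisfies

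$$\pi(\Gamma_2)\ge\frac{2^n}{n^2}\cdot2^{-O((\log\log n)^2\log\log\log n)}=\frac{2^n}{n^{2+o(1)}}.$$

*Proof.* We construct the game, bound the number of disjoint swaps, and then count the members of a part.

**The players.** Start with $\lceil\log n\rceil$ and apply $e\mapsto\lceil e/2\rceil+1$ as long as $e\ge16$. Write the resulting sequence as $e_G>\dots>e_1$, so that $9\le e_1\le15$. Each step at least halves $e-3$. Thus $6\cdot2^{G-1}\le\log n$, and $G+1<\log\log n$.

Put $q_0=1$ and $q_h=2^{e_h}$ for $h\ge1$. Then $n\le q_G<2n$, and $q_{h+1}\ge128q_h$ for all $0\le h<G$. Define

$$s_h=\frac{2q_{h+1}}{q_h}\quad(0\le h<G),\qquad s_G=n-\sum_{h<G}s_h.$$

We have $s_0\le2^{16}$. For $1\le h<G$, the number $s_h$ is even and $s_h\le\sqrt{q_{h+1}}\le q_h$. Hence $s_G=n-O(\sqrt n)$ and $s_G\le q_G$.

For $1\le h\le G$, the class $C_h$ has $s_h$ players, with weights $2q_h+1,\dots,2q_h+s_h$. A further set $C_0$ has $s_0$ players of weight $3$. All weights in $C_h$ lie in $(2q_h,3q_h]$, including when $h=0$. Moreover, for $0\le g\le G$,

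$$\sum_{h<g}w(C_h)\le6\sum_{h<g}q_{h+1}\le12q_g.\tag{5}$$

Define the *excesses* of a coalition $z$ by

$$\varepsilon_0(z)=|z\cap C_0|,\qquad \varepsilon_h(z)=|z\cap C_h|-s_h/2\quad(1\le h<G).$$

**The test family.** The weight of a uniformly random subset of $C_G$ has variance at most $9n^3$. By Chebyshev's inequality, at least three quarters of these subsets have weight within $6n^{3/2}$ of $w(C_G)/2$. Extend them in all possible ways to coalitions whose excesses are all zero.

We have $\binom{s}{s/2}\ge2^s/\sqrt{2s}$ for even $s\ge2$, and

$$\prod_{h=1}^{G-1}2s_h=4^{G-1}q_G/q_1\le4^Gn.$$

We therefore obtain $\Omega(2^n/(2^G\sqrt n))$ coalitions. By (5), their weights all equal $w(C_G)/2+O(n^{3/2})$. Let $t$ be a most frequent one of these weights, and let $H$ consist of all coalitions of weight $t$ with zero excesses. Then

$$|H|=\Omega\!\left(\frac{2^n}{2^Gn^2}\right).\tag{6}$$

**The game.** Put $\Delta_{-1}=0$, put $\Delta_g=6q_g$ for $0\le g<G$, and let $\Lambda=\Delta_{G-1}$. For $-1\le g<G$, define

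$$f_g(z)=w(z)+\Delta_g+\Lambda\sum_{g<h<G}\varepsilon_h(z).$$

A coalition wins in $\Gamma_2$ exactly when $f_g(z)>t$ for every $g$.

Since $w(C_G)=\Theta(n^2)$, for large $n$ we have

$$f_g(\emptyset)\le\Lambda\le t<w(N)\le f_g(N).$$

Each of the $G+1$ conditions thus defines a weighted game with positive integer weights $O(n)$.

Suppose that all excesses of $z$ are nonnegative. Let $\tau(z)$ be the largest index with positive excess, or $-1$ if there is none. For $g\ge\tau(z)$ we have $f_g(z)=w(z)+\Delta_g$. For $g<\tau(z)$ we have $f_g(z)\ge w(z)+\Lambda$. Therefore

$$z\text{ loses}\iff w(z)+\Delta_{\tau(z)}\le t.\tag{7}$$

In particular, $H$ is a test family for the classes $C_1,\dots,C_G$. Fix a weighted part for which $P$ is nonempty.

**Claim.** *Let $x\in P$ and $0\le g<G$. A set of disjoint swaps at $x$, all in classes of index greater than $g$, cannot be split into two groups whose total drops both lie in $[18q_g,q_{g+1}]$.*

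Suppose that it can, with total drops $\ell$ and $\ell'$. Let $x_1$ and $x_2$ be the results of performing the two groups separately, and let $z$ be the result of performing both. By Lemmas 2 and 1(a), there is a coalition $z\cup S\in D\cap L^M$ with $S\cap z=\emptyset$.

By (7), we have $w(S)\le\ell+\ell'\le2q_{g+1}$. Hence $S\subseteq C_0\cup\dots\cup C_g$. The coalitions $x,x_1,x_2,z$ agree on this set, so $S$ is disjoint from all four.

The nonmembers of $z$ in $C_g$ have total weight greater than $s_gq_g=2q_{g+1}$. One of them is therefore outside $S$. Adding this player to $z\cup S$ gives a winning coalition with $\tau=g$, and (7) yields

$$w(S)>\ell+\ell'-9q_g.$$

By (5),

$$w(S\cap C_g)>\ell+\ell'-21q_g>\ell-6q_g.$$

Choose an inclusion-minimal $S_1\subseteq S\cap C_g$ with $w(S_1)>\ell-6q_g$. It is nonempty, and minimality gives $w(S_1)\le\ell-3q_g$. The set $S_2=S\setminus S_1$ then satisfies

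$$w(S_2)>\ell'-6q_g\ge12q_g,$$

so it also meets $C_g$, by (5).

Both $x_1\cup S_1$ and $x_2\cup S_2$ have $\tau=g$ and weight greater than $t-6q_g$. They win by (7). But they form a trade of $(x,z\cup S)$, contradicting Lemma 1. This proves the claim.

**The number of disjoint swaps.** A swap in $C_h$ has drop less than $s_h\le q_h$. Thus every drop lies in $[q_g,q_{g+1})$ for some $0\le g<G$, and the swap then belongs to a class of index greater than $g$.

Consider disjoint swaps at $x$ with drops in one such interval. By the claim, at most one has drop at least $18q_g$. At most $35$ have smaller drop, since from $36$ of them we could greedily form two groups with totals in $[18q_g,36q_g]$. Every member of $P$ therefore has at most $k=36G$ disjoint swaps.

Next, let $x,y\in P$ with $d=|x\cap C_G|-|y\cap C_G|\ge0$. Match $y\setminus x$ into $x\setminus y$ within classes. This leaves $d$ players of $x\cap C_G$ unmatched. At most $k$ matched pairs have their heavier player in $y$, because these are disjoint swaps at $y$. Hence

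$$0=w(x)-w(y)\ge2q_Gd-kq_G,$$

so $d\le k$. Some family $P_0\subseteq P$ with $|P_0|\ge|P|/(k+1)$ thus has constant class counts. Apply Lemma 4 to it, and identify $P'$ with its image in $\mathbb Z^m$.

**Counting.** Suppose that $Q\subseteq P'$ has $\ell_\infty$-diameter less than $q_{g+1}$, and put $\mu_r=\min_{y\in Q}\xi_r(y)$. By Lemma 4(b) and the claim, each $x\in Q$ has at most one coordinate $r$ with $\xi_r(x)-\mu_r\ge18q_g$. Call this coordinate $r_0$, and take $r_0=1$ if there is none. Label $x$ by $r_0$ and the integers

$$\left\lfloor \frac{m(\xi_r(x)-\mu_r)}{q_g}\right\rfloor\qquad(r\ne r_0).$$

There are at most $(18m)^m$ labels. Two points with the same label differ by less than $q_g/m$ in every coordinate other than $r_0$. By Lemma 4(a), they differ by less than $q_g$ in coordinate $r_0$.

The family $P'$ has diameter less than $q_G$. Subdividing for $g=G-1,\dots,0$ leaves pieces of diameter less than $1$, which are single points. Therefore

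$$|P|\le(k+1)(2k+1)^Ge^{4k}(18m)^{mG}=2^{O(G^2\log G)}.$$

The theorem follows from (6) and $G<\log\log n$. ∎

Together with (1), this bounds the worst loss of the method from both sides.

**Corollary 1.** As $n\to\infty$, with the maximum taken over all $n$-player simple games,

$$\frac{2^n}{n^{2+o(1)}}\le\max_\Gamma\frac{\pi(\Gamma)}{\dim\Gamma}\le\frac{2^{n+1}}{n+1}.$$

## 7 Conclusion

A game of very small dimension can be almost as hard to decompose as any game. The obstacle is the requirement that each part use only maximal losing coalitions of the original game. Our proofs use weightedness only through Lemma 1(b), so both theorems remain valid if a part is merely required to have that trade property.

The results do not change the bounds on $d_n$, and they leave room for decompositions that improve the general bound (1) by a polynomial factor. They show that a general method for finding representations of nearly minimum size must go beyond decompositions.

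Two questions remain open. Is there a game of dimension $2$, or of any fixed dimension, with $\pi(\Gamma)\ge2^n/n^{O(1)}$? And what is the correct power of $n$ in Corollary 1?
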